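# TIME-UNIFORM ADAPTIVE CONFIDENCE REGIONS FOR NONPARAMETRIC REGRESSION WITH KNOWN DESIGN DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

*Abstract:* We construct $L_2$ confidence regions that cover a regression function at all sample sizes simultaneously, with probability at least $1-\alpha$ and without asymptotic approximation. The design distribution is known, the function and the conditional variance have known bounds, and the function lies in a known class of smoothness $\beta>0$. Unlike in parametric problems, simultaneous coverage costs no iterated logarithm. On each submodel of smoothness $s\ge\beta$, the expected squared radius has the fixed-sample order $n^{-2s/(2s+1)}+n^{-4\beta/(4\beta+1)}$. An iterated logarithm does govern the largest excursions of the radius along the sample path. We bound these with an explicit constant at interior points of a Sobolev ellipsoid that have smoothness above $2\beta$, assuming a Fourier-type basis, bounded conditional fourth moments and a variance bounded away from zero. For Gaussian errors, no honest sequence of regions improves this constant with probability greater than $\alpha$.

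*Key words and phrases:* Adaptability, confidence sequence, law of the iterated logarithm, nonparametric regression, U-statistic.

## 1. Introduction

An adaptive confidence region keeps its level over a large model and becomes smaller when the regression function lies in a smoother submodel. For $L_2$ loss, the possibilities and limits were established by Li (1989), Juditsky and Lambert-Lacroix (2003), Baraud (2004), Cai and Low (2006), and Robins and van der Vaart (2006). Zhu, Lin and Chen (2010) added a data-determined shape, combining the empirical likelihood (EL) of Owen (1988) with a radius computed from a U-statistic. Later work treats separated and self-similar classes (Bull and Nickl (2013), Nickl and Szabó (2016)) and unknown designs (Mukherjee and Sen (2018), Aronow and Lopatto (2026)). These results concern a sample size fixed in advance.

Time-uniformity is a second desirable property. A confidence sequence covers the parameter at all sample sizes at once, so it remains valid when sampling stops because the region looks small enough; see Darling and Robbins (1967) and Howard et al. (2021). In regular parametric models this forces a factor $(\log\log n)^{1/2}$ into the width (Farrell (1964), Duchi and Haque (2024)). Iterated logarithms also enter the time-uniform bounds for divergences of Manole and Ramdas (2023). The kernel confidence sequences of Chowdhury and Gopalan (2017) are tuned to one smoothness class.

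Optional stopping is especially natural for an adaptive region, because the sample size needed for a given accuracy depends on the unknown smoothness. We strengthen Theorem 3.1 of Zhu, Lin and Chen (2010) to finite-sample, time-uniform coverage. We assume a known design distribution, known bounds on the regression function and the variance, and a known model with approximation error of order $N^{-\beta}$. Their boundedness conditions on the response and the basis, and their restriction on the number of terms, are not needed. At a fixed sample size these conditions were already absent from Robins and van der Vaart (2006). What is new, to our knowledge, is that the fixed-sample rates survive the passage to all sample sizes with no logarithmic loss (Theorems 3.1 and 3.2). For ellipsoids, under further conditions on the basis, the errors and the function, we also find the optimal constant in a law of the iterated logarithm for the radius (Theorem 3.3).

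Several ingredients are borrowed. Estimating the loss by a U-statistic follows Robins and van der Vaart (2006), and the shape matrix follows Zhu, Lin and Chen (2010). Reverse martingales were used for time-uniform inference by Manole and Ramdas (2023). Our weights and least favorable variances come from the testing theory of Ermakov (1990); see Ermakov (2006) for weighted noise, and Ji and Nussbaum (2012) for tuning by an estimated smoothness norm. Our lower bound mixes alternatives over scales, as in the adaptive testing theory of Spokoiny (1996) and Ingster and Suslina (2003, Chap. 7).

Section 2 gives the model and the fixed-sample benchmark. Section 3 contains the construction and the results, and Section 4 discusses implementation. All proofs are collected in Section 5.

## 2. Model and Properties of Fixed-sample Regions

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of $(X,Y)$, where
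$$Y=r(X)+\varepsilon,\qquad E(\varepsilon|X)=0,\qquad E(\varepsilon^2|X)=\sigma^2(X),$$
and $X$ has a known distribution $F$. Let $p_0=1,p_1,\ldots$ be any orthonormal basis of $L_2(F)$, and write $r=\sum_j\theta_jp_j$. We identify $r$ with $\theta\in\ell_2$.

For known $\beta>0$, $L>0$ and $d\ge2\beta$, put
$$\Theta=\Big\{\theta:\ \sum_{j\ge1}\min(1,j/k)^d\theta_j^2\le L^2k^{-2\beta}\ \text{ for all }k>0\Big\}.\tag{2.1}$$
Every $\theta\in\Theta$ satisfies
$$\sum_{j\ge k}\theta_j^2\le L^2k^{-2\beta},\qquad k>0.\tag{2.2}$$
For $d=2\beta$, $\Theta$ is the ellipsoid $\|\theta\|_\beta^2:=\sum_jj^{2\beta}\theta_j^2\le L^2$. For $d=4\beta$, it contains every $\theta$ with $\sum_{j>N}\theta_j^2\le L^2N^{-2\beta}/2$ for all $N>0$, because
$$\min(1,j/k)^d=\int_0^k1\{j>N\}\,\mathrm d(N/k)^d.\tag{2.3}$$
Thus (2.1) accommodates any bounded model whose maximal truncation error $B_N$ after $N$ terms is $O(N^{-\beta})$.

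Let $\mathcal P$ be the set of laws with $\theta\in\Theta$, $|r|\le A$ and $\sigma\le A$, where $A$ is known. Regions $C_n$, each depending measurably on the first $n$ observations, are *honest* if
$$\liminf_{n\to\infty}\inf_{P\in\mathcal P}P(\theta\in C_n)\ge1-\alpha.\tag{2.4}$$
They are *time-uniformly honest* if
$$\inf_{P\in\mathcal P}P(\theta\in C_n\text{ for all }n\ge1)\ge1-\alpha.\tag{2.5}$$
Size is measured by $\mathrm{rad}(C)=\inf_c\sup_{\vartheta\in C}\|\vartheta-c\|$.

The fixed-sample ball of Robins and van der Vaart (2006) has squared radius of order $\|\hat\theta-\theta\|^2+\sqrt N/n+B_N^2$. With $N\asymp n^{2/(4\beta+1)}$ this becomes
$$\|\hat\theta-\theta\|^2+\varphi(n),\qquad \varphi(n)=n^{-4\beta/(4\beta+1)}.\tag{2.6}$$
The two terms correspond to their estimation and testing lower bounds. Zhu, Lin and Chen (2010) require $N=O(n^\delta)$ with $\delta<1/3$, which admits this cutoff only when $\beta>5/4$.

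The usual route to (2.5) divides $\alpha$ among the dyadic sample sizes. Even with sub-Gaussian tail bounds, it multiplies $\varphi(n)$ by $(\log\log n)^{2\beta/(4\beta+1)}$. Our aim is to obtain (2.5) while keeping (2.6).

## 3. Time-uniform Adaptive Confidence Region

### 3.1. Construction of the region

Fix tuning constants $K\ge\max(1,4L^2)$ and $0<\lambda\le1$. In this subsection and its proofs, $C$ depends only on $(A,\beta,L,d)$. Set
$$a=\frac1{2\beta+1},\quad b=\frac2{4\beta+1},\quad\gamma=\sqrt{b/a}>1,\quad \ell=\lceil2\beta\rceil,\quad c_\beta=\frac{4\beta}{4\beta+1},$$
and $w(u)=(1-u^d)_+$.

Let $\nu_1=16\ell$ and $\nu_{q+1}=\nu_q^\gamma$. *Stage* $q$ consists of the integers $n\in[\nu_q,\nu_{q+1})$. Write $\bar n$ for the largest power of two not exceeding $n$. An *epoch* consists of the sample sizes with the same $q$ and $\bar n$. During stage $q$ we split the frequencies at $m=m_q=\lfloor\nu_{q+1}^a\rfloor$, so that
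$$\lfloor n^a\rfloor\le m\le n^{a\gamma},\qquad a\gamma<b.\tag{3.1}$$

**Low frequencies.** In each epoch, use the first $\bar n/2$ observations to compute any estimator $\hat\theta_n$ supported on $j\le\bar n^a$, and any symmetric matrix $M_n$ of order $m+1$ with eigenvalues in $[\lambda,1]$. For a sequence $\vartheta$, let $\|\vartheta\|_{M_n}^2$ be the quadratic form of $M_n$ in $(\vartheta_0,\ldots,\vartheta_m)$.

With $P_m=(p_0,\ldots,p_m)'$, let $\hat R_n$ be the average of
$$(Y_iP_m(X_i)-\hat\theta_n)'M_n(Y_lP_m(X_l)-\hat\theta_n)$$
over distinct $i,l\in(\bar n/2,\bar n]$. Put $D_n=(\hat R_n)_+^{1/2}+\{K\varphi(\bar n)\}^{1/2}$.

**Lemma 3.1.** *For $P\in\mathcal P$ and $n\ge\nu_1$,*
$$E\big\{(\hat R_n)_+^{1/2}-\|\theta-\hat\theta_n\|_{M_n}\big\}^2\le C\sqrt m/n.$$

This error is smaller than $\varphi(n)$ by a power of $n$, so a union bound over epochs is harmless. The difficulty is the remaining energy
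$$\tau_q=\sum_{j>m_q}\theta_j^2.$$

**Pilot.** The pilot sample of stage $q$ consists of the first $h_q=\lfloor\nu_q^{1/2}\rfloor$ observations. Let $J_q=\lfloor h_q^{a/2}\rfloor\le m_q$, and define
$$\tilde\theta_j=\frac1{h_q}\sum_{i\le h_q}Y_ip_j(X_i),\qquad \hat H_q^2=\sum_{j\le J_q}j^{2\beta}\tilde\theta_j^2,\qquad H_q^2=\sum_{j\le J_q}j^{2\beta}\theta_j^2,$$
$$e_q=K^{1/2}h_q^{-1/8},\qquad K_q=K(1+\hat H_q+e_q)^2,\qquad f_n=K_q\varphi(\bar n).$$
If $d=2\beta$, put $\hat L_q^2=\max\{L^2-(\hat H_q-e_q)_+^2,\ L^2/q\}$. Otherwise put $\hat L_q=L$.

Let $\tilde r_q$ be $\sum_{j\le J_q}\tilde\theta_jp_j$ truncated to $[-A,A]$. For $i>h_q$ set
$$Z_{ij}=\{Y_i-\tilde r_q(X_i)\}p_j(X_i)+\int\tilde r_qp_j\,\mathrm dF.$$
Given the pilot, $Z_{ij}$ has mean $\theta_j$.

**High frequencies.** For an index set $I$, let $V_j(I)$ be the average of $Z_{ij}Z_{lj}$ over distinct $i,l\in I$. Define
$$T_n(k)=\sum_{j>m}w(j/k)V_j(\{h_q+1,\ldots,n\}),\qquad k(t)=\{(4\beta+1)\hat L_q^2/t\}^{1/(2\beta)}.$$
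An integer power $t$ of $1+1/q$ with $f_n\le t\le L^2$ is *retained* at time $n$ if
$$T_n(k(t))\ge c_\beta t-(tf_n)^{1/2}.\tag{3.2}$$
Let $t_n$ be the largest retained value, or $f_n$ if there is none.

A second statistic detects energy at frequencies well below $k(t)$. In each epoch fix disjoint sets $I_1,\ldots,I_\ell$ of $\lfloor\bar n/(2\ell)\rfloor$ integers in $(\bar n/2,\bar n]$. They do not meet the pilot sample. With $S_I(N)=\sum_{m<j\le N}V_j(I)$, put
$$G_n=\max_N\min\Big\{4\max_{l\le\ell}S_{I_l}(N),\ f_n^{1/2}N^{-\beta}\Big\},\qquad U_n=\max\{(1+1/q)t_n,\ G_n\},$$
where $N$ runs over the powers of two in $[1,\bar n^b]$.

Call stage $q$ *active* if $\tau_q>K\varphi(\nu_{q+1})$. For an active stage, let $N_q$ be the smallest power of two with $\sum_{m_q<j\le N_q}\theta_j^2\ge\tau_q/2$, and put $u_q=\tau_qN_q^{2\beta}$. For other stages put $u_q=0$. These quantities are not random.

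**Lemma 3.2.** *For $P\in\mathcal P$, on the event $\mathcal E_q=\{|\hat H_q-H_q|\le e_q\}$,*
$$P(U_n<\tau_q\text{ for some }n\text{ in stage }q\mid\text{pilot})\le C\big(u_qK_q^{-2}+K^{-1}\nu_q^{-b/2}\big).$$

**Lemma 3.3.** *For every $\theta\in\Theta$, $\ \sum_qu_q(1+H_q^2)^{-2}\le C$.*

These lemmas explain why no iterated logarithm is needed. Within a stage the target $\tau_q$ is fixed. No error can occur while $f_n\ge\tau_q$, and afterwards the error probabilities decay geometrically. Across stages, the chance of error is controlled by the part of $\sum j^{2\beta}\theta_j^2$ carried by that stage's frequencies. In effect, the unknown function divides $\alpha$ among the stages.

For $n<\nu_1$ let $\hat C_n=\{\vartheta\in\Theta:\|\vartheta\|\le A\}$. For $n\ge\nu_1$ let
$$\hat C_n=\Big\{\vartheta\in\Theta:\ \|\vartheta-\hat\theta_n\|_{M_n}\le D_n,\ \ \sum_{j>m}\vartheta_j^2\le U_n\Big\}.\tag{3.3}$$

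**Theorem 3.1.** *There is a constant $C_0=C_0(A,\beta,L,d)$ such that, for every orthonormal basis, every choice of $\hat\theta_n$ and $M_n$ as above, and every $P\in\mathcal P$,*
$$P(\theta\in\hat C_n\text{ for all }n\ge1)\ge1-C_0/K.$$
*In particular, (2.5) holds with $K=\max(1,4L^2,C_0/\alpha)$.*

We use this value of $K$ from now on.

### 3.2. Adaptability properties

By (3.3),
$$\mathrm{rad}^2(\hat C_n)\le\lambda^{-1}D_n^2+U_n.\tag{3.4}$$

**Theorem 3.2.** *For every $P\in\mathcal P$ and every $n\ge\nu_1$,*
$$E\,\mathrm{rad}^2(\hat C_n)\le C_1\Big\{E\|\hat\theta_n-\theta\|^2+\Big(1+\sum_{j\le n}j^{2\beta}\theta_j^2\Big)\varphi(n)\Big\},$$
*where $C_1$ depends only on $(A,\beta,L,d,\alpha,\lambda)$.*

A standard hold-out estimator is a suitable center. From the first $\bar n/4$ observations compute the empirical coefficient vectors truncated at $N=1,2,4,\ldots\le\bar n^a$. Among them choose the vector $c$ minimizing $\|c\|^2-2c'\bar Z$, where $\bar Z$ is the average of $Y_iP_m(X_i)$ over the next $\bar n/4$ observations.

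For $s\ge\beta$ consider the submodel
$$\mathcal S(s,L_1)=\Big\{\theta\in\Theta:\ \sum_{j>N}\theta_j^2\le L_1^2N^{-2s}\text{ for all }N\ge1\Big\}.$$

**Lemma 3.4.** *The hold-out center satisfies $E\|\hat\theta_n-\theta\|^2=O(n^{-2s/(2s+1)})$, uniformly over $P\in\mathcal P$ with $\theta\in\mathcal S(s,L_1)$.*

**Example 3.1.** Let $\Theta$ be the ellipsoid. The sum in Theorem 3.2 is at most $L^2$. Hence the fixed-sample bound (2.6) holds in expectation, uniformly over $\mathcal P$, for every permitted center.

**Example 3.2.** Let $d\ge2\beta$ be arbitrary, which covers Besov bodies $B^\beta_{2,\infty}$ and hyperrectangles. The sum in Theorem 3.2 is bounded on $\mathcal S(s,L_1)$ when $s>\beta$. When $s=\beta$ it is $O(\log n)$, and $\varphi(n)\log n=o(n^{-2\beta/(2\beta+1)})$. With the hold-out center we therefore have
$$E\,\mathrm{rad}^2(\hat C_n)=O\big(n^{-2s/(2s+1)}+n^{-4\beta/(4\beta+1)}\big)\tag{3.5}$$
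uniformly on each $\mathcal S(s,L_1)$, $s\ge\beta$. The procedure uses neither $s$ nor $L_1$.

### 3.3. The radius along the sample path

Bound (3.5) concerns each $n$ separately and leaves room for rare excursions. To find their exact size we impose three conditions on the basis. Here $\psi$ is any bounded measurable function and $k\to\infty$.

- **(B1)** The $p_j$ are uniformly bounded, and $k^{-1}\sum_{j\le k}E(\psi p_j^2)\to E\psi$.
- **(B2)** For every $\eta>0$, $\ \sum_{j\le k}\sum_{l:|l-j|>\eta k}\{E(\psi p_jp_l)\}^2=o(k)$.
- **(B3)** There is a set of polynomially many points in $k$ on which every function in the span of $p_0,\ldots,p_k$ attains, in absolute value, at least half of its supremum norm.

The cosine basis on $[0,1]$ with uniform $F$ satisfies all three. Condition (B1) follows from the Riemann–Lebesgue lemma, and (B3) from Bernstein's inequality for trigonometric polynomials. For (B2), note that $|E(\psi p_jp_l)|\le|\psi_{|j-l|}|+|\psi_{j+l}|$, where $\psi_i=E\{\psi(X)\cos(\pi iX)\}$ is square summable.

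Put $\kappa=E\sigma^4(X)$, $L_\theta^2=L^2-\|\theta\|_\beta^2$, and
$$\rho_n^2=(4\beta+1)^{\frac{2\beta+1}{4\beta+1}}\,L_\theta^{\frac2{4\beta+1}}\left\{\frac{2\kappa\log\log n}{(2\beta+1)n^2}\right\}^{\frac{2\beta}{4\beta+1}}.$$

**Theorem 3.3.** *Let $d=2\beta$ and assume* (B1). *Fix $P\in\mathcal P$ with $\|\theta\|_\beta<L$, $\sup|r|<A$, $\inf\sigma>0$ and $E(\varepsilon^4|X)$ bounded.*

(i) *If $\theta\in\mathcal S(s,L_1)$ for some $s>2\beta$ and some $L_1$, then (3.3) with the hold-out center satisfies*
$$\limsup_{n\to\infty}\mathrm{rad}(\hat C_n)/\rho_n\le1\quad\text{almost surely.}$$

(ii) *If* (B2) *and* (B3) *hold and $\varepsilon$ is Gaussian given $X$, then any regions $C_n$ satisfying (2.4) have*
$$P\Big(\limsup_{n\to\infty}\mathrm{rad}(C_n)/\rho_n\ge1\Big)\ge1-\alpha.$$

Part (ii) applies even to competitors that are honest only at fixed sample sizes. The allowance $\alpha$ is natural, since an honest procedure may report the empty set with probability $\alpha$. Our region attains the constant without knowing $\kappa$ or $L_\theta$.

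## 4. Implementation

For a data-determined shape, take the empirical second moment matrix of the estimating functions $P_m(X_i)\{Y_i-P_m'(X_i)\hat\theta_n\}$, $i\le\bar n/2$. Truncate its eigenvalues to $[\lambda A^2,A^2]$, invert it, and multiply by $\lambda A^2$. The result is a regularized form of the matrix in the quadratic expansion of the EL ratio in Zhu, Lin and Chen (2010, Lemma 3.1). We do not use the EL ratio itself, because the number of coefficients may exceed $n$.

By Theorem 3.1, coverage holds at every finite data-dependent time. For example, one may sample until the radius is at most $\epsilon$. With the hold-out center, (3.5) and Markov's inequality show that this takes
$$O_P\big(\epsilon^{-(2s+1)/s}+\epsilon^{-(4\beta+1)/(2\beta)}\big)$$
observations on $\mathcal S(s,L_1)$.

The constant $C_0$ can be computed from the proofs, but it is conservative, and we make no claim about numerical performance. All statements about size refer to the $L_2(F)$ norm.

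## 5. Proofs

Let $Z_1,\ldots,Z_h$ be i.i.d. in $\mathbb R^N$ with mean $\mu$ and covariance $\Omega\preceq5A^2I$, and let $0\preceq W\preceq I$. Put $\xi_i=Z_i-\mu$ and $Q_h=\sum_{i<l\le h}\xi_i'W\xi_l$. The average $T$ of $Z_i'WZ_l$ over $i\ne l$ has the orthogonal decomposition
$$T=\mu'W\mu+\frac2h\sum_i\mu'W\xi_i+\frac{2Q_h}{h(h-1)}.\tag{5.1}$$
Since $EQ_h^2=\binom h2\mathrm{tr}\{(W\Omega)^2\}$, we obtain
$$\mathrm{Var}(T)\le C(\mu'W\mu/h+N/h^2).\tag{5.2}$$
Our vectors satisfy the covariance condition, because $E[\{Y-r_0(X)\}^2|X]\le5A^2$ whenever $|r_0|\le A$.

We also use the identities
$$\varphi(n)=n^{-2\beta b},\qquad n\varphi(n)=n^{b/2},\qquad n^{-2}=\varphi(n)^{2+1/(2\beta)}.\tag{5.3}$$
For any $\epsilon>0$, the sum of $\bar n^{-\epsilon}$ over the epochs of stage $q$ is $O(\nu_q^{-\epsilon})$, which is summable in $q$.

**Proof of Lemma 3.1.** Condition on the first $\bar n/2$ observations and put $\Delta=\|\theta-\hat\theta_n\|_{M_n}^2$. By (5.2), $\hat R_n$ has mean $\Delta$ and variance at most $C(\Delta/n+m/n^2)$. The squared difference in the lemma is bounded both by $|\hat R_n-\Delta|$ and by $(\hat R_n-\Delta)^2/\Delta$. Use the first bound if $\Delta\le\sqrt m/n$, and the second otherwise. ∎

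**Proof of Lemma 3.2.** In an inactive stage $U_n\ge f_n\ge\tau_q$. Consider an active stage, condition on the pilot, and write $\tau,u,N$ for $\tau_q,u_q,N_q$. Minimality of $N$ gives
$$\sum_{j>\max(m,N/2)}\theta_j^2>\tau/2,\tag{5.4}$$
so $u\le C$ by (2.2).

Fix an epoch, write $f$ for its value of $f_n$, and put $y=f/\tau$. An error $U_n<\tau$ requires $\tau>(1+1/q)f$. We assume this, so $y<1$.

*First bound.* Let $t$ be the largest integer power of $1+1/q$ not exceeding $\tau$. Then $\max(f,\tau/2)\le t\le L^2$, and $U_n>\tau$ whenever $t$ is retained. On $\mathcal E_q$,
$$\sum_{j>m}\{1-w(j/k)\}\theta_j^2\le\hat L_q^2k^{-2\beta}.$$
For $d>2\beta$ this follows from (2.1). For $d=2\beta$ it follows from $\sum_{j>m}j^{2\beta}\theta_j^2\le L^2-H_q^2\le\hat L_q^2$. Hence
$$ET_n(k(t))\ge\tau-t/(4\beta+1)\ge c_\beta t.$$

As $n$ varies, $T_n(k(t))$ is a U-statistic with a fixed kernel, and hence a reverse martingale (Serfling (1980, Chap. 5)). We have $k(t)\le C\tau^{-1/(2\beta)}$ and, by (5.3), $\bar n^{-2}\le K_q^{-2}f^{2+1/(2\beta)}$. Doob's inequality and (5.2) bound the probability of an error in the epoch by
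$$C\,\frac{k(t)/\bar n^2+\tau/\bar n}{\tau f}\le C\big(K_q^{-2}y+K^{-1}\bar n^{-b/2}\big).\tag{5.5}$$

*Second bound.* Suppose $y>u$. Then $f^{1/2}N^{-\beta}>\tau>f$, which also implies $N\le\bar n^b$. Thus $G_n<\tau$ forces $S_{I_l}(N)<\tau/4$ for every $l$. These $\ell$ statistics are independent, with mean in $[\tau/2,\tau]$. Since $N=(u/\tau)^{1/(2\beta)}$, each falls below $\tau/4$ with probability at most
$$C\Big(\frac N{\bar n^2\tau^2}+\frac1{\bar n\tau}\Big)\le C\big(u^{1/(2\beta)}K_q^{-2}y+K^{-1}\bar n^{-b/2}\big).$$
Take the $\ell$th power and use $\ell\ge2\beta$ and $u\le C$. The probability of an error in the epoch is then at most
$$C\big(uK_q^{-2}y+K^{-1}\bar n^{-b/2}\big).\tag{5.6}$$

From one epoch of the stage to the next, $y$ is multiplied by $2^{-2\beta b}$. Summing (5.5) over the epochs with $y\le u$, and (5.6) over those with $u<y<1$, proves the lemma. ∎

**Proof of Lemma 3.3.** Since $J_q\ge\nu_q^{a/4}/4$, there is an integer $q_0$, depending only on $\beta$, such that $J_{q+q_0}\ge\nu_{q+1}^b$ for all $q$. In an active stage, (2.2) and $K\ge4L^2$ give
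$$\sum_{j>J_{q+q_0}}\theta_j^2\le L^2\varphi(\nu_{q+1})\le\tau_q/4.$$
Together with (5.4) and $J_q\le m_q$, this yields $H_{q+q_0}^2-H_q^2\ge(N_q/2)^{2\beta}\tau_q/4$. Thus, in every stage,
$$u_q\le C\min(1,H_{q+q_0}^2-H_q^2).$$
For any nondecreasing sequence $x_i\ge0$,
$$\sum_i\frac{\min(1,x_{i+1}-x_i)}{(1+x_i)^2}\le4\int_0^\infty\frac{\mathrm dx}{(1+x)^2}=4.$$
Apply this to $H_q^2$ along each residue class modulo $q_0$. ∎

**Proof of Theorem 3.1.** Coverage is certain for $n<\nu_1$. The first constraint in (3.3) is constant within an epoch. By Lemma 3.1, (3.1) and Markov's inequality, $\theta$ violates it with probability at most $CK^{-1}\bar n^{(a\gamma-b)/2}$. These bounds sum to at most $C/K$.

The triangle inequality gives
$$E(\hat H_q-H_q)^2\le2A^2J_q^{2\beta+1}/h_q\le2A^2h_q^{-1/2}.\tag{5.7}$$
Hence $\sum_qP(\mathcal E_q^c)\le CK^{-1}\sum_qh_q^{-1/4}\le C/K$.

On $\mathcal E_q$ we have $K_q\ge K(1+H_q^2)$. By Lemmas 3.2 and 3.3, the remaining probability that $\theta$ ever violates the second constraint is at most
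$$C\sum_q\Big\{\frac{u_q}{K^2(1+H_q^2)^2}+\frac{\nu_q^{-b/2}}K\Big\}\le\frac CK.\qquad∎$$

**Proof of Theorem 3.2.** Constants may now also depend on $K$ and $\lambda$. Lemma 3.1 gives $ED_n^2\le C\{E\|\hat\theta_n-\theta\|^2+\varphi(n)\}$.

To bound $U_n$, condition on the pilot and write $\tau=\tau_q$. Summing (5.2) over the powers of two $N\le\bar n^b$,
$$EG_n\le4\tau+C\sum_N\big(\sqrt N/n+\sqrt{\tau/n}\big)\le C\{\tau+\varphi(n)\},$$
where we used $(\log n)^2/n\le C\varphi(n)$.

Put $v_0=16c_\beta^{-2}(\tau+f_n)$. If $t\ge v_0$ is retained, then $T_n(k(t))-ET_n(k(t))\ge c_\beta t/2$. With $I=\{h_q+1,\ldots,n\}$, identity (2.3) gives $T_n(k)=\int_0^kS_I(N)\,\mathrm d(N/k)^d$. Therefore, for $v\ge v_0$,
$$\sup_{v\le t\le2v}|T_n(k(t))-ET_n(k(t))|\le2^{d/(2\beta)}\int_0^{k(v)}|S_I(N)-ES_I(N)|\,\mathrm d\{N/k(v)\}^d.$$
By Jensen's inequality, (5.2) and (5.3), the right side has second moment at most $C\{k(v)/n^2+\tau/n\}\le Cv_0^2$. So some $t\in[v,2v]$ is retained with probability at most $C(v_0/v)^2$. Summing over $v=2^iv_0$ gives $Et_n\le Cv_0$.

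Finally, (5.7) gives $Ef_n\le C(1+H_q^2)\varphi(n)$. Also $J_q\le n$, and $\tau\le\|\hat\theta_n-\theta\|^2$ because $\hat\theta_n$ vanishes beyond $m$. The result follows from (3.4). ∎

**Proof of Lemma 3.4.** Fix one candidate $c$. Let $\zeta$ be the largest absolute inner product of $\bar Z-E\bar Z$ with a unit vector pointing from $c$ to another candidate, or zero if there is none. There are $O(\log n)$ candidates, all independent of $\bar Z$, so $E\zeta^2\le C\log n/n$. The selection rule gives
$$\|\hat\theta_n-\theta\|^2\le\|c-\theta\|^2+2\zeta\|\hat\theta_n-c\|\le\|c-\theta\|^2+\tfrac14\|\hat\theta_n-c\|^2+4\zeta^2.$$
Hence $\|\hat\theta_n-\theta\|^2\le3\|c-\theta\|^2+8\zeta^2$. The candidate with cutoff $N$ has risk at most $CN/n+L_1^2N^{-2s}$. Take the largest power of two $N\le\bar n^{1/(2s+1)}$. ∎

In the rest of the paper, constants may depend on the fixed law $P$ and on the basis. We need a maximal inequality with the correct constant in the exponent.

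**Lemma 5.1.** *Assume that the basis and $E(\varepsilon^4|X)$ are bounded. Condition on the pilot of stage $q$ and put $\psi=\sigma^2+(r-\tilde r_q)^2$. Let $w_j\in[0,1]$ vanish outside $m<j\le k$, where $k>m$. Let $T^{(h)}=\sum_jw_jV_j$ be computed from the first $h$ terms of a fixed sequence of non-pilot observations. Suppose that $2\le h_-\le h_+\le2h_-$, $\delta>0$ and*
$$\varsigma^2\ge\sum_jw_j^2E(\psi^2p_j^2)+\delta k.$$
*Then for $y,y'>0$,*
$$P\Big(\max_{h_-\le h\le h_+}T^{(h)}>\tau_q+y+y'\Big)\le\exp\Big\{-\frac{(h_--1)^4y^2}{4h_+^2\varsigma^2}\Big\}+\frac C{\delta^2}\Big(\frac1k+\frac k{h_+^2}\Big)+\frac{C\tau_q}{h_+y'^2}.$$

**Proof.** Use (5.1) with $W=\mathrm{diag}(w_j)$. The mean is at most $\tau_q$. Kolmogorov's inequality for the linear part gives the last term. It remains to treat the martingale $Q_h$, whose increments are $\chi_l=\sum_{i<l}\omega_{il}$, where $\omega_{il}=\xi_i'W\xi_l$.

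With $e=Y-\tilde r_q(X)$, we have $\|\xi\|^2\le Ck(1+e^2)$, and $\Omega^*=E\{(1+e^2)\xi\xi'\}$ has bounded operator norm. Therefore
$$E\omega_{12}^4\le Ck^2\,\mathrm{tr}\{(W\Omega^*)^2\}\le Ck^3,\qquad E\omega_{12}^2\omega_{13}^2\le Ck^2,$$
$$E\omega_{12}\omega_{23}\omega_{34}\omega_{41}=\mathrm{tr}\{(W\Omega)^4\}\le Ck.$$

Write
$$[Q]_h=\sum_{l\le h}\chi_l^2=\sum_{i<l}\omega_{il}^2+2\sum_{i<i'<l}\omega_{il}\omega_{i'l}.$$
The first sum has variance at most $C(h^2k^3+h^3k^2)$. Two terms of the second sum are orthogonal unless they have the same pair $(i,i')$, so its variance is at most $C(h^3k^2+h^4k)$. If $\langle Q\rangle_h$ is the predictable variation, then $[Q]_h-\langle Q\rangle_h$ has variance at most $\sum_lE\chi_l^4\le C(h^2k^3+h^3k^2)$.

Thus the nondecreasing process $\Xi_h=([Q]_h+2\langle Q\rangle_h)/3$ has variance at most $C(h^4k+h^2k^3)$. Its mean is $\binom h2\mathrm{tr}\{(W\Omega)^2\}$. Since $\Omega\preceq(E(\psi p_jp_l))_{j,l}$, the bound $w_jw_l\le(w_j^2+w_l^2)/2$ and Bessel's inequality give
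$$\mathrm{tr}\{(W\Omega)^2\}\le\sum_{j,l}w_jw_l\{E(\psi p_jp_l)\}^2\le\sum_jw_j^2E(\psi^2p_j^2).$$
By Chebyshev's inequality, $P(\Xi_{h_+}>h_+^2\varsigma^2/2)$ is bounded by the middle term in the lemma.

We finish with the inequality $e^{x-x^2/6}\le1+x+x^2/3$, $x\in\mathbb R$, of Delyon (2009). (The difference of the logarithms has a derivative with the sign of $x$.) It implies that $\exp(\eta Q_h-\eta^2\Xi_h/2)$ is a supermartingale for each $\eta>0$. Optimizing the maximal inequality over $\eta$ gives
$$P\Big(\max_{h\le h_+}Q_h\ge x,\ \Xi_{h_+}\le h_+^2\varsigma^2/2\Big)\le\exp\{-x^2/(h_+^2\varsigma^2)\}.$$
Take $x=(h_--1)^2y/2$. ∎

For $d=2\beta$, direct integration gives
$$\int w=\frac{2\beta}{2\beta+1},\qquad c_w:=\int w^2=c_\beta\int w,\qquad\int u^{2\beta}w(u)\,\mathrm du=\frac{\int w}{4\beta+1}.$$
With $k_\theta(t)=\{(4\beta+1)L_\theta^2/t\}^{1/(2\beta)}$, the definition of $\rho_n$ is equivalent to
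$$\Psi_n(t):=\frac{n^2c_\beta^2t^2}{4\kappa c_wk_\theta(t)}=\Big(\frac t{\rho_n^2}\Big)^{2+1/(2\beta)}\log\log n.\tag{5.8}$$
By (B1) and approximation by step functions,
$$k^{-1}\sum_jg(j/k)E(\sigma^4p_j^2)\to\kappa\int g\tag{5.9}$$
for every continuous, compactly supported $g$ on $[0,\infty)$.

**Proof of Theorem 3.3(i).** Put $z_n=(\log\log n)^{1/2}$, so that $\rho_n^2\asymp\varphi(n)z_n^{4\beta/(4\beta+1)}$.

*Step 1: the pilot and the low frequencies.* The bound (5.7) is summable in $q$, and so is
$$E\|\tilde r_q-r\|^2\le C(J_q/h_q+J_q^{-2\beta}).$$
Fix a small $\delta>0$. Almost surely, for all large $q$,
$$|\hat L_q/L_\theta-1|\le\delta,\qquad\|\tilde r_q-r\|^2\le\delta,\qquad K_q\le K(2+L)^2.\tag{5.10}$$
By Lemmas 3.1 and 3.4 and $s>2\beta$, the quantities $E(\hat R_n)_+/\varphi(\bar n)$ are summable over epochs. Hence $D_n^2=O(\varphi(n))$ almost surely. Also $\tau_q\le L_1^2m^{-2s}=o(\varphi(n))$.

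In Steps 2 and 3, probabilities are bounded conditionally on a pilot satisfying (5.10).

*Step 2: the statistic $G_n$.* If $N\le m$, then $S_{I_l}(N)=0$. Otherwise apply Lemma 5.1 with $\varsigma^2=CN$, $y'=\varphi(\bar n)$ and $y=C'z_{\bar n}\sqrt N/\bar n$. Because $m<N\le\bar n^b$ and $b<2$, the non-exponential terms are $O(\bar n^{-c})$ for some $c>0$. For large $C'$ the whole bound is $O\{(\log\bar n)^{-3}\}$.

There are $O(\log\bar n)$ pairs $(l,N)$, and at most two epochs for each large $\bar n$. Apply the Borel–Cantelli lemma and write $N=v\bar n^b$. Almost surely, for large $n$,
$$G_n\le C\varphi(n)\Big\{1+\sup_{v>0}\min(z_nv^{1/2},v^{-\beta})\Big\}\le C\varphi(n)z_n^{2\beta/(2\beta+1)}=o(\rho_n^2).$$

*Step 3: the statistic $t_n$.* Fix $\eta>0$ and let $n_i=(1+\delta)^i$. For large $i$, the interval $(n_{i-1},n_i]$ meets at most two stages. Consider its intersection with stage $q$, and a grid point $t\in[(1+\eta)\rho_{n_i}^2,L^2]$. If $t$ is retained at some $n$ in this intersection and $i$ is large, then
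$$T_n(k(t))>\tau_q+(1-\delta)c_\beta t+\varphi(n_i).$$
This is impossible if $k(t)\le m$.

Otherwise $m<k(t)\le Cn_i^b$. By (5.9), (5.10) and boundedness of the basis, Lemma 5.1 applies with
$$\varsigma^2=(1+C\delta)\kappa c_wk_\theta(t),\qquad(1-2\delta)n_i\le h_-\le h_+\le n_i,$$
where $C$ does not depend on $\delta$. So $t$ is retained somewhere in the intersection with probability at most
$$\exp\{-(1-C\delta)\Psi_{n_i}(t)\}+O(n_i^{-c}).$$

Choose $\delta$ with $(1-C\delta)(1+\eta)\ge1$. Any interval $[v,2v]$ contains at most $q+1=O(\log i)$ grid points. By (5.8), the sum of these probabilities over $t$ is at most
$$O(\log i)\Big\{\sum_{j\ge0}(\log n_i)^{-4^j(1+\eta)}+n_i^{-c}\log n_i\Big\},$$
which is summable in $i$. Since $\rho_n$ is eventually decreasing, almost surely $t_n\le(1+\eta)\rho_n^2$ for all large $n$. Now use (3.4), $q\to\infty$ and $\eta\downarrow0$. ∎

**Proof of Theorem 3.3(ii).** Fix $0<\delta<1/2$.

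*Step 1: a prior.* Let $k=k_\theta(\rho_n^2)$, $v=\rho_n^2/(k\int w)$ and $W=\mathrm{diag}\{w(j/k)\}$. By (5.8),
$$n^2v^2kc_w/\kappa=4\log\log n.\tag{5.11}$$
Write $[\psi]$ for the operator of multiplication by $\psi$ on $L_2(F)$. Let $\zeta$ be a centered Gaussian element with the finite-rank covariance
$$\Sigma=(1-\delta)\frac v\kappa W^{1/2}[\sigma^4]W^{1/2},$$
and let $c(x,x')=E\zeta(x)\zeta(x')$. Then $\|\Sigma\|_{\rm op}\le Cv$. Since the basis is bounded,
$$|c(x,x')|\le C\rho_n^2,\qquad\int c(x,x')^2\,\mathrm dF(x')\le Cv^2k.\tag{5.12}$$

Given $\zeta$, draw $n$ observations with regression function $r+\zeta$ and errors $N\{0,\sigma^2(X)-c(X,X)\}$. Denote the resulting mixture by $P_n^*$.

By (5.9), $\mathrm{tr}\,\Sigma\sim(1-\delta)\rho_n^2$ and $E\|\zeta\|_\beta^2\to(1-\delta)L_\theta^2$. The covariance of $(j^\beta\zeta_j)_j$ has operator norm $O(vk^{2\beta})=O(1/k)$. Consequently, in probability,
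$$\|\theta+\zeta\|_\beta^2\to\|\theta\|_\beta^2+(1-\delta)L_\theta^2<L^2.$$
By (B3) and a Gaussian union bound, $\sup|\zeta|=O_P(\rho_n\sqrt{\log n})=o_P(1)$. So the law drawn belongs to $\mathcal P$ with probability tending to one, and (2.4) gives
$$P_n^*(\theta+\zeta\notin C_n)\le\alpha+o(1).$$

*Step 2: small regions are unlikely under the mixture.* The posterior of $\zeta$ is Gaussian with covariance
$$\Gamma=\Sigma^{1/2}(I+\Sigma^{1/2}\mathcal J\Sigma^{1/2})^{-1}\Sigma^{1/2},\qquad\mathcal J=\sum_{i\le n}\frac{P_{\lfloor k\rfloor}(X_i)P_{\lfloor k\rfloor}'(X_i)}{\sigma^2(X_i)-c(X_i,X_i)}.$$
We have $\Sigma-\Sigma\mathcal J\Sigma\preceq\Gamma\preceq\Sigma$ and $\mathrm{tr}(\Sigma\mathcal J\Sigma)\le Cnv^2k=o(\rho_n^2)$. Thus, uniformly in the data, $\|N(0,\Gamma)\|^2$ has mean $(1-\delta+o(1))\rho_n^2$ and variance $O(v\rho_n^2)=o(\rho_n^4)$.

Among balls of a given radius, a Gaussian measure gives the most mass to the one centered at its mean (Anderson (1955)). Hence all balls of squared radius $(1-3\delta/2)\rho_n^2$ have uniformly vanishing posterior mass. With Step 1, this shows
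$$P_n^*(\mathcal A_n)\le\alpha+o(1),\qquad\mathcal A_n=\{\mathrm{rad}^2(C_n)\le(1-2\delta)\rho_n^2\}.\tag{5.13}$$

*Step 3: the information in the sample.* Given the design, the standardized responses $\{Y_i-r(X_i)\}/\sigma(X_i)$ have law $N(0,I)$ under $P$ and $N(0,I+B)$ under $P_n^*$. Here $B_{ii}=0$ and $B_{il}=c(X_i,X_l)/\{\sigma(X_i)\sigma(X_l)\}$ for $i\ne l$. Write $\|\cdot\|_2$ for the Hilbert–Schmidt norm.

For bounded $\psi$ and $g\in\{w,w^{1/2}\}$, the commutator of $[\psi]$ and $\mathrm{diag}\{g(j/k)\}$ has squared norm
$$\sum_{j,l}\{g(j/k)-g(l/k)\}^2\{E(\psi p_jp_l)\}^2=o(k).$$
Indeed, only terms with $\min(j,l)\le k$ contribute. Those with $|j-l|\le\eta k$ are controlled by uniform continuity of $g$ and Bessel's inequality, and the others by (B2). Commuting twice gives
$$\big\|[\sigma^{-1}]W^{1/2}[\sigma^4]W^{1/2}[\sigma^{-1}]-[\sigma^2]W\big\|_2=o(\sqrt k).$$
By (5.9) and (5.11), it follows that
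$$E\|B\|_2^2=n(n-1)\big\|[\sigma^{-1}]\Sigma[\sigma^{-1}]\big\|_2^2\sim4(1-\delta)^2\log\log n.$$

By (5.12), $EB_{12}^4\le C\rho_n^4v^2k$ and $EB_{12}^2B_{13}^2\le C(v^2k)^2$. Also
$$EB_{12}B_{23}B_{34}B_{41}=\mathrm{tr}\{([\sigma^{-1}]\Sigma[\sigma^{-1}])^4\}\le Cv^4k.$$
Both $\mathrm{Var}\|B\|_2^2$ and $E\,\mathrm{tr}B^4$ are therefore at most
$$C\{n^2\rho_n^4v^2k+n^3(v^2k)^2+n^4v^4k\},$$
which tends to zero by (5.11). We conclude that
$$\|B\|_{\rm op}=o_P(1),\qquad\|B\|_2^2=\{4(1-\delta)^2+o_P(1)\}\log\log n.\tag{5.14}$$

*Step 4: independent likelihood ratios.* Take $n=n_i=i!$, so that $\log\log n_i\sim\log i$. Let $B^\circ$ be $B$ with its first $n_{i-1}$ rows and columns replaced by zero. Let $P_i^\circ$ be the law of the first $n_i$ observations obtained by using $B^\circ$ in place of $B$.

We have $\|B^\circ\|_{\rm op}\le\|B\|_{\rm op}$ and $E\|B-B^\circ\|_2^2\le(2/i)E\|B\|_2^2\to0$. When $\|B\|_{\rm op}\le1/2$, the Kullback–Leibler divergence between the two conditional Gaussian laws is at most $C\|B-B^\circ\|_2^2$. So the total variation distance between the laws of the data tends to zero, and (5.13) gives
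$$P_i^\circ(\mathcal A_{n_i})\le\alpha+o(1).$$

The ratio $\Lambda_i=\mathrm dP_i^\circ/\mathrm dP$ depends only on observations $n_{i-1}+1,\ldots,n_i$. Hence the $\Lambda_i$ are independent under $P$. Under $P_i^\circ$, given the design, $\log\Lambda_i$ is distributed as
$$\tfrac12\sum_l\{b_l\mathcal N_l^2-\log(1+b_l)\},$$
where the $b_l$ are the eigenvalues of $B^\circ$ and the $\mathcal N_l$ are independent standard normal variables. Its conditional mean is $\{1/4+o_P(1)\}\|B^\circ\|_2^2$ and its conditional variance is $\|B^\circ\|_2^2/2$. By (5.14) and Chebyshev's inequality, $P_i^\circ(\Lambda_i\le i^{1-\delta})\to1$.

Put $\bar\Lambda_i=\Lambda_i1\{\Lambda_i\le i^{1-\delta}\}$. Under $P$ these variables are independent, their means tend to one, and their variances are at most $i^{1-\delta}$. Thus $j^{-1}\sum_{j<i\le2j}\bar\Lambda_i\to1$ in mean square. For any $i_0$, the event $\mathcal A=\bigcap_{i\ge i_0}\mathcal A_{n_i}$ therefore satisfies
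$$P(\mathcal A)=\lim_{j\to\infty}\frac1j\sum_{j<i\le2j}E(\bar\Lambda_i1_{\mathcal A})\le\limsup_{i\to\infty}P_i^\circ(\mathcal A_{n_i})\le\alpha.$$
Letting $i_0\to\infty$ gives $P\{\limsup_n\mathrm{rad}^2(C_n)/\rho_n^2<1-2\delta\}\le\alpha$. Letting $\delta\downarrow0$ completes the proof. ∎
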